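\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\title{The exact energy and the sharp high-frequency constants in boundary observability for gas giant metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

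\begin{document}
\maketitle

\begin{abstract}
We consider waves on a compact manifold with metric $dx^2+x^{-\beta}g_1(x)$ near a singular boundary. A smooth reflecting core is allowed if geodesics have finite order of contact with it. We identify the energy measured by the $L^2$ norm of the Neumann-type trace; it involves $1/\beta$ tangential derivatives. For every smooth compactly supported space-time weight, we compute the high-frequency limits of both optimal constants in the observability inequality. They are given by weighted counts of reflections and by a discrete family of surface waves.

It follows that the threshold time for the full boundary is the longest time a ray can avoid it. This corrects both the energy and the time stated by de Hoop, Kykk\"anen and Tr\'elat. On a nontrapping rotationally symmetric planet, one arbitrarily small cap, moved finitely many times, observes all waves.
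\end{abstract}

\section{Introduction}

Let $X$ be a compact connected manifold of dimension $n+1\ge2$. Its boundary is the disjoint union of two closed manifolds, the surface $M\neq\emptyset$ and the possibly empty boundary $N$ of a core. Let $g$ be a smooth metric on $X\setminus M$ such that
\[
g=dx^2+x^{-\beta}g_1(x),\qquad \beta>0,
\]
in a collar $(0,x_0]\times M$ disjoint from $N$, with $x_0<1$. We assume throughout:
\begin{itemize}
\item[(H1)] $\partial_xg_1$ and $x\partial_x^2g_1$ are bounded in $C^\infty(M)$, and $G=g_1(0)$ is a Riemannian metric;
\item[(H2)] no geodesic has a contact of infinite order with $N$.
\end{itemize}
Condition (H1) holds if $g_1$ is smooth up to $x=0$. It also holds for the gas giant metrics $\bar g/\rho^\alpha$, $0<\alpha<2$, of \cite{dHIKM}, for which $g_1$ is a smooth function of $x^{1+\beta/2}$. Condition (H2) holds in the \emph{separable model} $X=[0,1]\times M$, $g_1\equiv G$.

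De Hoop, Kykk\"anen and Tr\'elat \cite[Theorem 1]{dHKT} state that, for $T>\beta+2$, the squared $L^2$ norm of the flux of a wave through $(0,T)\times M$ is equivalent to a certain anisotropic energy. Neither that energy nor that time can be kept as printed (see Remark~\ref{rem:printed}). We find the correct ones, allow general observation weights, and compute the best constants at high frequency.

\subsection{Main results}

Put
\[
\nu=\frac12+\frac{\beta n}4,\quad c_\nu=\nu^2-\frac14>0,\quad \kappa=\frac2{\beta+2},\quad \sigma=\frac1\beta,\quad \Lambda=(1+\triangle_G)^{1/2}.
\]
Take the nonnegative Laplacian of $g$, with the Friedrichs condition on $M$ and the Dirichlet or Neumann condition on $N$. As in \cite{dHKT}, we conjugate it by the square root of a density. This gives a positive self-adjoint operator $P$ on $L^2(X)$, for a measure equal to $dx\,dv_G$ in the collar and to $dv_g$ near $N$. The equation and the observation are
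\[
\partial_t^2u+Pu=0,\qquad \cC u=\lim_{x\to0^+}x^{\frac12-\nu}\partial_xu .
\]

\paragraph{The energy.}
Fix $\chi\in C_c^\infty([0,x_0);[0,1])$ equal to $1$ near $0$. With $E[v]=\|\partial_tv\|^2+\|P^{1/2}v\|^2$, define
\[
\boxed{\ \cE[u]=E\big[P^{\frac12(\nu-\frac12)}u\big]+E\big[\Lambda^{\sigma}\chi\,P^{\frac12(\nu-\frac12-\sigma)}u\big]\ }
\]
evaluated at $t=0$ unless a time is indicated. Let $\cY$ be the Hilbert space of solutions with $\cE[u]<\infty$. Let $\cY_\lambda$ be the subspace of those containing only frequencies $\sqrt P\ge\lambda$. It has finite codimension.

\paragraph{Rays.}
A \emph{ray} is a unit speed geodesic defined for all $t\in\R$, continued at $N$ as a generalized geodesic \cite{MS} and reflected at $M$. If $(\xi,\eta)$ are the momenta dual to $(x,y)$, this reflection preserves $(y,\eta)$ and reverses $\xi$; see Section~\ref{sec:rays}. The \emph{contacts} of a ray are the points $(t,y)\in\R\times M$ where it is reflected. We denote by $\Sigma$ the set of rays and put
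\[
w(\gamma,t)=1+\chi(x(t))^2|\eta(t)|_G^{2\sigma},\qquad K_\nu=\frac{\pi(\nu+\frac12)^2}{4^\nu\,\Gamma(\nu+1)^2}.
\]

\paragraph{Surface waves.}
Let $e_0<e_1<\cdots$ and $\varphi_j$ be the eigenvalues and normalized eigenfunctions of the Friedrichs realization of $H=-\partial_x^2+c_\nu x^{-2}+x^\beta$ on $L^2(0,\infty)$. Set
\[
L_j=\tfrac12|\cC\varphi_j|^2e_j^{\sigma-\nu-\frac12}>0,\qquad T_\beta=2\int_0^1\frac{dr}{\sqrt{1-r^\beta}},\qquad L_\infty=\frac{K_\nu}{T_\beta}.
\]

For a real function $\phi\in C_c^\infty(\R\times M)$, let $\cO_\phi[u]=\iint\phi^2|\cC u|^2\,dv_G\,dt$ and
\begin{multline*}
\cV_\phi=\Big\{\frac{K_\nu}{w(\gamma,0)}\sum_{(t,y)\text{ contact of }\gamma}\phi(t,y)^2:\ \gamma\in\Sigma\Big\}\\
\cup\ \Big\{L_j\int_\R\phi(t,y)^2dt:\ 0\le j<\infty,\ y\in M\Big\}.
\end{multline*}

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $\phi\in C_c^\infty(\R\times M)$ be real.
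\begin{enumerate}
\item[(i)] The trace $\cC$ extends from finite sums of eigenmodes to a continuous map $\cY\to L^2_{\rm loc}(\R\times M)$. Thus $\cO_\phi[u]\le C\cE[u]$.
\item[(ii)] One has $L_j\to L_\infty$, and the best high-frequency constants are
\[
\boxed{\ \lim_{\lambda\to\infty}\inf_{\cY_\lambda\setminus0}\frac{\cO_\phi}{\cE}=\inf\cV_\phi,\qquad
\lim_{\lambda\to\infty}\sup_{\cY_\lambda\setminus0}\frac{\cO_\phi}{\cE}=\sup\cV_\phi .\ }
\]
\item[(iii)] There is $c>0$ with $\cO_\phi[u]\ge c\,\cE[u]$ for all $u\in\cY$ if and only if $0\notin\cV_\phi$. Equivalently, $\{\phi\ne0\}$ must contain a contact of every ray and project onto $M$.
\end{enumerate}
\end{theorem}

For $\beta=2$ the $\varphi_j$ are Laguerre functions, $T_2=\pi$, and
\[
L_j=\frac{K_\nu}{\pi}\,\frac{\Gamma(j+\nu+1)}{j!\,\big(j+\frac{\nu+1}2\big)^\nu}.
\]
If also $n=2$, then $L_0\approx0.951\,L_\infty$.

Let $T_g\in(0,\infty]$ be the supremum of the lengths of the time intervals during which a ray has no contact.

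\begin{corollary}\label{cor:full}
If $T>T_g$, there are $0<c_T\le C_T$ such that
\[
c_T\,\cE[u]\le\int_0^T\!\!\int_M|\cC u|^2dv_G\,dt\le C_T\,\cE[u]\qquad(u\in\cY).
\]
The lower bound fails if $T<T_g$. It fails for every $T$ if $M$ is replaced by an open subset that is not dense. In the separable model $T_g=T_\beta$.
\end{corollary}

We do not decide the case $T=T_g$.

\begin{corollary}\label{cor:cap}
Let $X$ be a ball or a spherical shell with outer boundary $M=\mathbb S^n$ and polar collar coordinates. Suppose that $g$ is $\mathrm O(n+1)$-invariant and that $T_g<T_0<\infty$. For $0<\eps\le\frac12$ there are $J\le C\eps^{-n}\log(1/\eps)$ caps $D_1,\dots,D_J$ of angular radius $\eps$ such that
\[
\sum_{i=1}^J\int_{(i-1)T_0}^{iT_0}\int_{D_i}|\cC u|^2dv_G\,dt\asymp\cE[u]\qquad(u\in\cY).
\]
Any such family has $J\ge c\,\eps^{-n}$. The constants $c,C$ do not depend on $\eps$, while those implied by $\asymp$ do.
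\end{corollary}

\subsection{Related results}

The closest work is \cite{dHKT}, from which we take the problem, the conjugation and the trace. For moving sensors, \cite{dHKT} and its companion \cite{dHKT2} consider band-limited data or Ces\`aro limits in infinite time. Corollary~\ref{cor:cap} needs neither. The spectrum of gas giants is related to the operator $H$ in \cite{CDHT}.

Observation at a degenerate endpoint in one dimension is due to Gueye \cite{Gueye}. For the Euclidean Laplacian with an inverse-square boundary potential, full-boundary observability in large time is proved in \cite{ESV,JS}, and Wei \cite{Wei} finds the sharp time on the ball. In those three papers the tangential speed does not vanish at the boundary.

For smooth metrics, the geometric control condition is due to Bardos, Lebeau and Rauch \cite{BLR}, and its time-dependent form to \cite{LLTT}. Small moving balls are studied in \cite{Let}. For interior observation, high-frequency constants are expressed by integrals along geodesics in \cite{DL,HPT}. Theorem~\ref{thm:main}(ii) is a counterpart at a singular boundary, where surface waves enter besides rays.

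Several tools are borrowed. The reduction to frequency-localized solutions goes back to \cite{Leb92}, and the compactness--uniqueness argument to \cite{BLR}. Our multiplier is an operator-valued form of the Rellich--Morawetz multiplier, and \eqref{eq:morrey} is a Morrey--Campanato bound in the spirit of \cite{PV}. A similar separation of tangential frequencies into regimes is used for the Grushin operator in \cite{BS}. Lemma~\ref{lem:uc} is an elementary relative of the uniqueness theorem of \cite{Maz}.

\subsection{Structure of the article}

Section~\ref{sec:1d} treats the ordinary differential equations of the boundary layer. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}; its central step is the limit formula of Proposition~\ref{prop:limit}. Section~\ref{sec:cons} derives the corollaries. A commutator estimate is proved in the appendix.

\section{The one-dimensional boundary layer}\label{sec:1d}

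For $\omega\ge0$, let $\jmath(s,\omega)$ be the solution of
\[
-\jmath''+(c_\nu s^{-2}+\omega s^\beta)\jmath=\jmath,\qquad \jmath\sim s^{\nu+\frac12}/(\nu+\tfrac12)\quad(s\to0).
\]
Thus $\cC\jmath=1$, and $s^{-\nu-1/2}\jmath$ is continuous on $[0,\infty)^2$.

\begin{lemma}\label{lem:model}
One has $c_\nu K_\nu\int_0^\infty s^{-3}\jmath(s,0)^2ds=1$. For $\omega>0$, the quantity $\omega^\sigma\int_0^\infty\jmath(s,\omega)^2ds$ equals $1/(2L_j)$ if $\omega=\omega_j:=e_j^{-1/\kappa}$, and is infinite otherwise.
\end{lemma}

\begin{proof}
For $\omega=0$ we have $\jmath=2^\nu\Gamma(\nu+1)(\nu+\frac12)^{-1}\sqrt sJ_\nu(s)$. The function $\jmath'^2+(1-c_\nu s^{-2})\jmath^2$ vanishes at $0$, has derivative $2c_\nu s^{-3}\jmath^2$, and tends to $2/K_\nu$ at infinity.

For $\omega>0$, a dilation turns the operator into $\omega^\kappa H$. So $\jmath\in L^2$ exactly when $\omega^\kappa e_j=1$ for some $j$. Then $\jmath$ is a multiple of $\varphi_j(e_j^{-1/2}s)$, so $\int\jmath^2=e_j^{\nu+1}|\cC\varphi_j|^{-2}$. Finally $\omega_j^\sigma=e_j^{-\sigma-1/2}$.
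\end{proof}

\begin{lemma}\label{lem:ode}
Let $U$ be a $C^2$ function on $(0,s_0]$ with values in a Fr\'echet space with increasing norms $|\cdot|_l$. Suppose that, for all $l$,
\[
|U|_l\le C_l,\qquad |U''-c_\nu s^{-2}U|_l\le C_ls^{-1}|U|_{l+2}.
\]
Then $Y=s^{-\nu-1/2}U$ satisfies
\begin{equation}\label{eq:volterra}
Y'(s)=s^{-2\nu-1}\int_0^sr^{\nu+\frac12}(U''-c_\nu r^{-2}U)\,dr ,
\end{equation}
and $|Y|_l+|Y'|_l$ is bounded in terms of $\nu$, $s_0$ and finitely many $C_i$. If $Y(0)=0$, then $U$, $U'$ and $U''$ vanish to infinite order at $0$.
\end{lemma}

\begin{proof}
We have $(s^{2\nu+1}Y')'=s^{\nu+1/2}(U''-c_\nu s^{-2}U)$. A nonzero constant of integration would make $U$ of size $s^{1/2-\nu}$, which is unbounded. This gives \eqref{eq:volterra}.

If $U=O(s^b)$ in all norms, then $Y'=O(s^{b-\nu-1/2})$. Integrating from $s_0$ replaces $b$ by $\min(b+\frac12,\nu+\frac12)$, so we reach $b=\nu+\frac12$ in finitely many steps. If $Y(0)=0$, integrating from $0$ then replaces $b$ by $b+1$ indefinitely.
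\end{proof}

\section{Boundary observability with sharp constants}\label{sec:proof}

\subsection{Normal form and energy space}

Primes denote $x$-derivatives of functions on the collar, and $\|\cdot\|$ is the norm of $L^2(X)$. The volume density is $x^{1-2\nu}\,dv_{g_1(x)}/dv_G$. Conjugating by its square root and using (H1), we get
\[
P=-\partial_x^2+c_\nu x^{-2}+x^\beta A(x)+W,\qquad A(x)=-\operatorname{div}_G\big(g_1(x)^{-1}d\,\cdot\,\big),
\]
where $xW$ is bounded in $C^\infty(M)$ and $A(0)=\triangle_G$. For $v$ supported in the collar, set
\[
\|v\|_1^2=\|v'\|^2+\|v/x\|^2+\|x^{\beta/2}\Lambda v\|^2 .
\]
Since $c_\nu>0$, this is equivalent to the form norm of $P$. The term $\|v/x\|$ makes the resolvent compact and excludes $x^{1/2-\nu}$ from the form domain, so $P>0$. Using also $x^{-2}+x^\beta\lambda^2\ge\lambda^{2\kappa}$, we obtain
\begin{equation}\label{eq:sub}
\|\Lambda^\kappa v\|\le\|v\|_1\asymp\|P^{1/2}v\| .
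\end{equation}

A \emph{weight} is a positive locally Lipschitz function $m$ on $[1,\infty)$ with $|\lambda\partial_\lambda m|\le C_0m$. A function $p$ is \emph{dominated} by $m$ if $|p|+|\lambda\partial_\lambda p|\le C_0m$. For families, $C_0$ must be uniform. We write $m,p$ for $m(\Lambda),p(\Lambda)$.

\begin{lemma}\label{lem:comm}
If $p$ is dominated by a weight $m$, and $B$ ranges over a bounded set of differential operators of order $d$ on $M$, then in $L^2(M)$
\[
\|[p,B]f\|\le C\|\Lambda^{d-1}mf\|,\qquad \|pBf\|\le C\|\Lambda^dmf\| .
\]
\end{lemma}

The proof is in Appendix~\ref{app}. For $v\in D(P)$ supported in the collar, it gives
\begin{align}
\|[P,p]v\|&\le C\big(\|x^\beta\Lambda mv\|+\|x^{-1}\Lambda^{-1}mv\|\big)\le C\|mv\|_1,\label{eq:comm}\\
\|mv\|_1^2&\le C\big(\|mPv\|+\|mv\|\big)\|mv\|.\label{eq:coer}
\end{align}
For \eqref{eq:coer}, pair $Pmv=mPv+[P,m]v$ with $mv$. An unbounded weight is first replaced by $\min(m,k)$, and then $k\to\infty$.

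For $0<h\le1$ we use the following functions of $\Lambda$:
\[
Q=(h\Lambda)^{2\sigma},\qquad q=(1+Q)^{1/2},\qquad \omega=h^{2+\beta}\Lambda^2,\qquad m_l=(1+\omega)^{l/2}.
\]
Note that $hQ=\omega^\sigma$ and $x^\beta h^2\Lambda^2=(xQ)^\beta$. Thus a wave of frequency $1/h$ turns at depth $1/Q$, and $\omega\approx1$ means that this depth is about one wavelength.

\begin{lemma}\label{lem:reg}
If $f$ lies in the spectral subspace $\{h\sqrt P\le2\}$, then $\|m_l\chi f\|+h\|m_l\chi f\|_1\le C_l\|f\|$ for all $l\ge0$.
\end{lemma}

\begin{proof}
Interior elliptic regularity gives $\|m_lh[P,\chi]f\|\le C_l\|f\|$, and $h^2P$ is bounded on the subspace. So by \eqref{eq:coer} a bound for the first term implies a bound for the second. Since $m_{l+\kappa}\le C(1+h\Lambda^\kappa)m_l$, \eqref{eq:sub} then bounds the first term with $l+\kappa$ in place of $l$. Start from $l=0$.
\end{proof}

In particular, Lemma~\ref{lem:ode} applies to every eigenfunction $e$, with the norms of $H^l(M)$. Hence $e=O(x^{\nu+1/2})$, $e'=O(x^{\nu-1/2})$, and
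\[
\cC e=(\nu+\tfrac12)\lim_{x\to0}x^{-\nu-1/2}e\quad\text{in }C^\infty(M).
\]

\begin{lemma}\label{lem:energy}
There is $c_0>0$ such that $\cE[u](t)\le e^{c_0|t-t'|}\cE[u](t')$ on $\cY$. Finite sums of eigenmodes are dense in $\cY$.
\end{lemma}

\begin{proof}
The first term $E_0$ of $\cE$ is conserved. Let $\tilde u=P^{\frac12(\nu-\frac12-\sigma)}u$, $m=\min(\Lambda^\sigma,k)$ and $v=m\chi\tilde u$. By \eqref{eq:comm} and interior regularity,
\[
\|(\partial_t^2+P)v\|^2\le C\|v\|_1^2+C\|P^{(1+\sigma)/2}\tilde u\|^2\le C(E[v]+E_0).
\]
Apply Gronwall's lemma to $E[v]+E_0$ and let $k\to\infty$.

The time translates of $u\in\cY$ are therefore locally bounded in $\cY$. They are continuous in a weaker norm, hence weakly continuous in $\cY$. So mollifications in time converge weakly to $u$, and the subspace of solutions with data in $D(P^\infty)$ is dense. For these, the eigenfunction expansion converges in $\cY$ by Lemma~\ref{lem:reg}.
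\end{proof}

\subsection{Packets and their traces}

A \emph{packet} of scale $h$ is a solution $u(t)=e^{-it\sqrt P}u(0)$ with spectrum in $\{|h\sqrt P-1|\le h^{1/3}\}$. A sequence of packets with $h\to0$ is \emph{bounded} if $h^{2\nu+1}\cE[u]\le C$. Until the end of Section~\ref{sec:limit}, $u$ is such a sequence. We have
\begin{equation}\label{eq:scaled}
h^{2\nu+1}\cE[u]=h^2E\big[(h\sqrt P)^{\nu-\frac12}u\big]+h^2E\big[Q^{1/2}\chi(h\sqrt P)^{\nu-\frac12-\sigma}u\big].
\end{equation}
By Lemma~\ref{lem:reg}, at all times
\begin{equation}\label{eq:crude}
c\|u\|^2\le h^{2\nu+1}\cE[u](t)\le Ch^{-1}\|u\|^2 .
\end{equation}
Consequently the time weight
\[
\theta(t)=e^{-c_0\br t}+h\br t^{-1},\qquad \br t=(1+t^2)^{1/2},
\]
satisfies $\int\theta^2h^{2\nu+1}\cE[u](t)\,dt\le C$. Its first two derivatives are $O(\theta)$. Moreover
\begin{equation}\label{eq:ratio}
\sup_t\frac{\theta(t)}{\theta(t-t')}\le C\ \text{ if }|t'|\le1,\qquad \sup_t\frac{\theta(t)}{\theta(t-t')}\le Ch^{-1}\br{t'}\ \text{ for all }t'.
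\end{equation}
On packets, $(h\sqrt P)^s-1$ acts as a convolution in time whose kernel is $O(h^{-1/3}\br{h^{-2/3}t}^{-\infty})$. Hence, for $s\in\R$ and any linear map $O$ from the spectral subspace to a Hilbert space,
\begin{equation}\label{eq:bern}
\big\|\theta\,O\big((h\sqrt P)^s-1\big)u\big\|_{L^2}\le C_sh^{1/3}\|\theta\,Ou\|_{L^2}.
\end{equation}
Here and below, $\|\cdot\|_{L^2}$ includes integration over $t\in\R$. Since $ih\partial_tu=h\sqrt Pu$, \eqref{eq:bern} allows us to replace $ih\partial_t$ by $1$, with relative error $O(h^{1/3})$.

Let $\cN(v)^2=\int(\|v\|^2+\|hv_t\|^2+h^2\|v\|_1^2)\,dt$. By \eqref{eq:scaled} and \eqref{eq:bern}, $\cN(\theta q\chi u)\le C$. The induction of Lemma~\ref{lem:reg}, with \eqref{eq:bern} controlling $h^2Pu$, improves this to $\cN(\theta qm_l\chi u)\le C_l$. Lemma~\ref{lem:comm}, \eqref{eq:comm} and interior regularity now give
\begin{equation}\label{eq:source}
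\cN(v)+\|h(\partial_t^2+P)v\|_{L^2}\le C\qquad\text{for }v=p\phi\chi u\ \text{ and }\ v=\phi p\chi u,
\end{equation}
whenever $p$ is dominated by some $qm_l$, and $\phi=\theta$ or $\phi\in C_c^\infty(\R\times M)$.

\paragraph{A multiplier identity.}
From now on $|\cdot|$ and $(\cdot,\cdot)$ denote the norm and scalar product of $L^2(\R\times M)$ at fixed $x$. For $v$ as in \eqref{eq:source}, define $F$ by
\begin{equation}\label{eq:F}
h^2\big(v_{tt}-v''+c_\nu x^{-2}v+x^\beta Av\big)=hF .
\end{equation}
Then $\|F\|_{L^2}\le C$, because $W=O(1/x)$. With $r=xQ$, put
\begin{gather*}
\br{Z}_v=\int\big(QZ(r)v,v\big)dx,\qquad \Phi(v)=h^2\int x^{-3}|v|^2dx,\\
\Psi(v)=\br{r^{\beta-1}}_v=\int x^{\beta-1}|h\Lambda v|^2dx,\qquad \cR(v)=\cN(v)\big(\cN(v)+\|F\|_{L^2}\big).
\end{gather*}

\begin{lemma}\label{lem:mult}
If $Z\in C^1(0,\infty)$ is real and $Z$, $rZ_r$ are bounded, then
\begin{equation}\label{eq:mult}
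\br{Z_r}_{hv'}+\br{Z_r}_{hv_t}-\br{(r^\beta Z)_r}_v+c_\nu h^2\!\int x^{-3}\big((2Z-rZ_r)v,v\big)dx=O(\cR(v)).
\end{equation}
\end{lemma}

\begin{proof}
For a real function $B$ of $x$ and $\Lambda$, let
\[
S_B=(Bhv',hv')+(Bhv_t,hv_t)-c_\nu h^2x^{-2}(Bv,v)-h^2x^\beta\Re(Av,Bv).
\]
By \eqref{eq:F},
\begin{multline}\label{eq:S}
S_Z'=S_{QZ_r}+2c_\nu h^2x^{-3}(Zv,v)-h^2\Re\big((x^\beta A)'v,Zv\big)\\
+\Re\big(hx^\beta[Z,A]v-2ZF,\,hv'\big).
\end{multline}
The function $S_Z$ vanishes at $x_0$, and at $0$ because $\nu>\frac12$. We integrate in $x$. The last term contributes $O(\cR(v))$ by Lemma~\ref{lem:comm}. In the other terms we replace $A$ by $\Lambda^2$. Since $A-\triangle_G$ has coefficients $O(x)$, $A'$ has bounded coefficients and $xQZ_r$ is bounded, the error is at most
\[
Ch^2\int\big(x^\beta|\Lambda v|^2+x^{\beta-1}|v|^2\big)dx\le C\cN(v)^2 .\qedhere
\]
\end{proof}

Let $\alpha=\frac12\min(1,\beta)$ and $z(r)=\alpha r^{\alpha-1}(1+r^\alpha)^{-2}$.

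\begin{lemma}\label{lem:apriori}
For $v=\theta m_l\chi u$ one has $\Phi(v)+\Psi(v)+\br z_v\le C_l$, and
\begin{equation}\label{eq:morrey}
\int_0^\delta\big(|v|^2+|hv'|^2\big)dx\le C_l\,\delta\qquad(\delta>0).
\end{equation}
\end{lemma}

\begin{proof}
All these quantities are finite, since $v=O(x^{\nu+1/2})$. Taking $Z=1$ in \eqref{eq:mult} gives $2c_\nu\Phi=\beta\Psi+O(1)$. Taking $Z=r^\alpha/(1+r^\alpha)$ and using \eqref{eq:bern} gives
\[
\br z_v\le C\br z_{hv_t}\le C(\Psi+1).
\]
On the other hand, $r^{\beta-1}\le\eps z+C_\eps r^\beta$ and $\br{r^\beta}_v\le\cN(qv)^2\le C$. Thus $\Psi\le\eps\br z_v+C_\eps$, and the first claim follows for small $\eps$.

By \eqref{eq:S} with $Z=1$, the function $S_1$ is now uniformly bounded. The two negative terms in $S_1$ have integral at most $C\delta(\Phi+\Psi)$ over $(0,\delta)$. Hence $\int_0^\delta(|hv'|^2+|hv_t|^2)\,dx\le C\delta$, and \eqref{eq:bern} gives \eqref{eq:morrey}.
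\end{proof}

We next pass from the layer $x=O(h)$ to the trace. Put
\[
f=h^{\nu+\frac12}\cC u,\qquad U(s)=u|_{x=hs}.
\]

\begin{lemma}\label{lem:layer}
Let $\phi\in C_c^\infty(\R\times M)$ and $s_0>0$.
\begin{enumerate}
\item[(a)] $|\theta m_lf|\le C_l$ for all $l$.
\item[(b)] For fixed $k$ and $s\le s_0$, $\big|1_{\{\omega\le k\}}\big(\phi U(s)-\jmath(s,\omega)\phi f\big)\big|\le Ch^{1/3}s^{\nu+1/2}$.
\item[(c)] Let $B=B_h$ be uniformly bounded on $L^2(\R\times M)$, with $B1_{\{\omega\ge\eps\}}\to0$ in norm for every $\eps>0$. Then $c_\nu K_\nu\Phi(B\phi\chi u)-|B\phi f|^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the norms $|U|_l=|\theta m_lU|$. The bound on $hv'$ in \eqref{eq:morrey} gives $|U(s)|_l\le C_ls$ on $(0,s_0]$. Also
\[
U_{ss}-c_\nu s^{-2}U=h^2U_{tt}+s^\beta h^{2+\beta}A(hs)U+h^2WU .
\]
By \eqref{eq:bern} and Lemma~\ref{lem:comm}, Lemma~\ref{lem:ode} applies uniformly in $h$. Hence $|U(s)|_l\le C_ls^{\nu+1/2}$, which proves (a).

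Let $V$ be the function estimated in (b). The same equation gives
\[
V_{ss}-c_\nu s^{-2}V=(s^\beta\omega-1)V+O(h^{1/3}s^{\nu-1/2}).
\]
Indeed, $\phi(h^2U_{tt}+U)=O(h^{1/3}|U|_0)$, $h^{2+\beta}(\phi A-\Lambda^2\phi)U=O(h|U|_2)$ and $h^2W=O(h/s)$. The function $Y=s^{-\nu-1/2}V$ vanishes at $0$, and by \eqref{eq:volterra} it satisfies $|Y'(s)|\le C\sup_{[0,s]}|Y|+Ch^{1/3}$. Gronwall's lemma gives (b).

By (a), (b) and the continuity of $\jmath$ at $\omega=0$, we have $B\phi U=\jmath(s,0)B\phi f+o(1)s^{\nu+1/2}$ on $(0,s_0]$. By \eqref{eq:morrey},
\[
\Phi(B\phi\chi u)=\int_0^{s_0}s^{-3}|B\phi U|^2ds+O(s_0^{-2}).
\]
Let $h\to0$, then $s_0\to\infty$, and use Lemma~\ref{lem:model}. This proves (c).
\end{proof}

\subsection{Reflection of rays}\label{sec:rays}

In the collar, a unit speed geodesic satisfies $\dot x=\xi$ and $\xi^2+x^\beta|\eta|_{g_1(x)}^2=1$. Hamilton's equations give
\begin{equation}\label{eq:eta}
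|\dot y|_G\le Cx^{\beta/2},\qquad \Big|\frac d{dt}|\eta|_G\Big|\le Cx^\beta|\eta|_G^2\le C .
\end{equation}
So $\eta$ is bounded on bounded time intervals, and $|\xi|\to1$ when $x\to0$. With $x$ as parameter, $(t,y,\eta)$ solves an equation that is continuous in $x\ge0$ and smooth in $(y,\eta)$. Each point of $\R\times T^*M$ is therefore the endpoint of exactly one incoming and one outgoing geodesic, both depending continuously on that point. Contacts cannot accumulate, so by (H2) and \cite{MS} the rays form a complete continuous flow. By \eqref{eq:eta}, $w(\gamma,t)\le Cw(\gamma,t')$ for $|t-t'|\le1$.

We use the following known theorem; see \cite{Leb96,BL} and, for both boundary conditions, \cite[Section 2.1 and Appendix A]{LLTT}. \emph{On a smooth manifold whose boundary has no contact of infinite order with geodesics, consider Dirichlet or Neumann waves converging weakly to $0$ in $L^2_{\rm loc}$. A subsequence has a microlocal defect measure on the compressed characteristic set. This measure projects onto the weak limit of $|u|^2$ and is invariant under the generalized bicharacteristic flow.}

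The statement is local, so it applies on $\R\times(X\setminus M)$. Since $ih\partial_tu=u+o(1)$, the resulting measure $\mu$ is carried by one time-oriented sheet. In the interior it is the semiclassical measure of $u$ on $\R\times S^*X$.

\begin{lemma}\label{lem:rays}
After extraction there is a finite measure $\pi$ on $\Sigma$ such that $\mu$ is the image of $dt\otimes\pi$ under $(t,\gamma)\mapsto(t,\gamma(t))$, and $\|u\|^2\to\pi(\Sigma)$.

Let $B(t)$ be a semiclassical pseudodifferential operator of order $-\infty$ on $M$, smooth and compactly supported in $t$, with principal symbol $b\in C_c^\infty(\R\times T^*M)$. Then
\[
|Bf|^2\to2K_\nu\int_\Sigma\ \sum_{\text{contacts}}|b(t,y,\eta)|^2\,d\pi .
\]
\end{lemma}

\begin{proof}
Parametrize the outgoing and incoming geodesics near $M$ by $x$ and by their endpoint in $\R\times T^*M$. By invariance, $\mu=d\mu_\pm\,dx/|\xi|$ there, for two measures $\mu_\pm$ on $\R\times T^*M$.

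Let $v=B\chi u$. Since $h[A,B]$ is bounded, \eqref{eq:F} holds with $\|F\|_{L^2}\le C$. Also $|v|+|h\Lambda v|\le C|\theta\chi u|$ and $|hv'|\le C|\theta h(\chi u)'|$. We integrate the identity $\partial_x\Im(hv',v)=-\Im(F,v)$, and \eqref{eq:S} with $Z=1$, from $0$ to $x$. With \eqref{eq:morrey}, this gives
\[
\Im(hv',v)=O(x^{1/2}),\qquad S_1(x)=2c_\nu\Phi(v)+O\big(h^2x^{-2}+x^\beta+x^{1/2}\big).
\]
On the unit cosphere bundle, the left sides have symbols $\xi|b|^2$ and $2\xi^2|b|^2$. Average over $x\in(\delta,2\delta)$ with a smooth density, let $h\to0$, and then let $\delta\to0$. We find
\[
\int|b|^2d\mu_+=\int|b|^2d\mu_-,\qquad c_\nu\Phi(v)\to\int|b|^2d(\mu_++\mu_-).
\]
Thus $\mu_+=\mu_-$, and $\mu$ is invariant under the reflected flow. It is therefore the image of some $dt\otimes\pi$, and $\mu_+$ counts contacts according to $\pi$. By \eqref{eq:morrey} no mass is lost at $x=0$, so $\pi(\Sigma)=\lim\|u\|^2$. The last claim follows from Lemma~\ref{lem:layer}(c), with $\phi(t)=1$ on the time support of $B$.
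\end{proof}

\subsection{Surface waves and the limit formula}\label{sec:limit}

The measure $\pi$ does not see the frequencies $h\Lambda\to\infty$. They carry a vanishing part of $\|u\|^2$, but they may carry all of $\cE$. We first show that they do not travel along $M$.

\begin{lemma}\label{lem:frozen}
Let $\phi_1\in C^\infty(M)$, let $p$ be dominated by $q$, and let $v=\phi_1p\chi u$. Then $h^2E[v]-2\|v\|^2\to0$ in $L^1_{\rm loc}(\R)$. If moreover $p=0$ for $h\Lambda\le R$, where $R=R(h)\to\infty$, then $h^2E[v](t)-h^2E[v](t')\to0$ locally uniformly.
\end{lemma}

\begin{proof}
By \eqref{eq:bern} and \eqref{eq:source}, $ihv_t-v$ and $h^2Pv-v$ tend to $0$ in $L^2_{\rm loc}(\R;L^2(X))$. This proves the first claim.

Under the second hypothesis, $p$ is dominated by the weight $\tilde q=q\min(1,h\Lambda/R)$. By \eqref{eq:comm},
\[
\|h(\partial_t^2+P)v\|\le C\big(\|x^\beta h\Lambda\tilde q\chi u\|+\|hx^{-1}\Lambda^{-1}\tilde q\chi u\|+\|\tilde qh[P,\chi]u\|\big).
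\]
We estimate the right side in $L^2_{\rm loc}(\R)$. The last two terms are $O(1/R)$. The part $x\le\delta$ of the first is $O(\delta^{\beta/2})$ by \eqref{eq:source}. The part $x\ge\delta$ is $O_\delta(1/R)$ by interior regularity. So the right side tends to $0$, and the energy inequality concludes.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $u$ be a bounded sequence of packets and let $\phi\in C_c^\infty(\R\times M)$ be real. After extraction there are finite measures $\pi$ on $\Sigma$ and $\mathsf m$ on $M$, and numbers $a_j\ge0$, $0\le j\le\infty$, such that $\sum_ja_j=\iint\phi^2\,dt\,d\mathsf m$ and
\begin{align}
\tfrac12h^{2\nu+1}\cE[u]&\to\int_\Sigma w(\gamma,0)\,d\pi+\mathsf m(M),\label{eq:limE}\\
\tfrac12h^{2\nu+1}\cO_\phi[u]&\to K_\nu\int_\Sigma\ \sum_{\text{contacts}}\phi^2\,d\pi+\sum_{0\le j\le\infty}L_ja_j .\label{eq:limO}
\end{align}
\end{proposition}

\begin{proof}
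We extract subsequences freely. Choose smooth functions on $[0,\infty)$ with $\vartheta_0^2+\vartheta_1^2=1$, where $\vartheta_0$ is nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\Theta_i=\vartheta_i(h\Lambda/R)$.

\smallskip
\emph{Step 1: bounded tangential frequencies.}
We claim that, if $R=R(h)\to\infty$ slowly enough,
\begin{gather*}
|\Theta_0\phi f|^2\to2K_\nu\int\sum_{\text{contacts}}\phi^2\,d\pi,\\
\|u\|^2+\|\Theta_0Q^{1/2}\chi u(t)\|^2\to\int w(\gamma,t)\,d\pi\quad\text{as measures in }t.
\end{gather*}
For fixed $R$, the corresponding limits with the cutoff $\vartheta_0(|\eta|_G/R)^2$ follow from Lemma~\ref{lem:rays} and \eqref{eq:morrey}. Here $\Theta_0Q^{1/2}$ is approximated in norm by smooth functions of $h^2\Lambda^2$. These limits increase with $R$, and they are bounded by Lemma~\ref{lem:layer}(a) and \eqref{eq:source}. A diagonal choice of $R(h)$ proves the claim.

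\smallskip
\emph{Step 2: the energy.}
Integrate the squared modulus of $\Theta_1Q^{1/2}\chi u$ over $x$. The resulting densities on $\R\times M$ converge weakly to a measure, which has the form $dt\otimes\mathsf m$ by Lemma~\ref{lem:frozen}. By \eqref{eq:scaled}, \eqref{eq:bern} and the first part of that lemma,
\[
\tfrac12h^{2\nu+1}\cE[u](t)\to\int w(\gamma,t)\,d\pi+\mathsf m(M)\quad\text{as measures in }t.
\]
The right side is continuous in $t$ by dominated convergence. The left side is equicontinuous by Lemma~\ref{lem:energy}. This proves \eqref{eq:limE}.

\smallskip
\emph{Step 3: depth comparable to the wavelength.}
Let $\mathsf t$ and $\mathsf s$ be the weak limits on $[0,\infty)$ of the spectral measures of the operator $\omega$ for the vectors $\Theta_1\phi f$ and $\Theta_1Q^{1/2}\phi\chi u$. The bounds with the weights $m_l$ show that no mass escapes to infinity. By Lemma~\ref{lem:comm} with the weight $\tilde q$, the commutator of $\phi$ with $\Theta_1Q^{1/2}$ is negligible. So $\mathsf s$ has total mass $\iint\phi^2dt\,d\mathsf m$.

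Let $\zeta\in C_c^\infty(0,\infty)$ be real and $v=\zeta(\omega)\Theta_1\phi\chi u$. Since $hQ=\omega^\sigma$,
\[
\|Q^{1/2}v\|_{L^2}^2=\int_0^\infty|\omega^{\sigma/2}v(hs)|^2ds .
\]
The part $s>s_0$ is $O(s_0^{-\beta})$, because $r=s\omega^\sigma$ and $\br{r^\beta}_v\le C$. On $s\le s_0$ we use Lemma~\ref{lem:layer}(b). Letting $h\to0$ and then $s_0\to\infty$, we obtain
\[
\int\zeta^2d\mathsf s=\int\zeta(\omega)^2\,\omega^\sigma\Big(\int_0^\infty\jmath(s,\omega)^2ds\Big)d\mathsf t(\omega).
\]
The left side is finite. By Lemma~\ref{lem:model}, both measures are carried by $0$ and the points $\omega_j$, and $\mathsf t(\{\omega_j\})=2L_j\mathsf s(\{\omega_j\})$. Set $a_j=\mathsf s(\{\omega_j\})$ and $a_\infty=\mathsf s(\{0\})$. To prove \eqref{eq:limO} it remains to show that $\mathsf t(\{0\})=2L_\infty a_\infty$.

\smallskip
\emph{Step 4: intermediate depths.}
Let $p=\Theta_1\vartheta_0(\omega/\eps)$ and $v=p\phi\chi u$. If $\eps=\eps(h)\to0$ slowly enough, then $|p\phi f|^2\to\mathsf t(\{0\})$ and $\br1_v\to a_\infty$. By Lemma~\ref{lem:layer}(c),
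\begin{equation}\label{eq:c}
c_\nu\Phi(v)\to c:=\mathsf t(\{0\})/K_\nu .
\end{equation}
On the support of $p$ we have $Q\to\infty$ and $hQ\to0$ uniformly. Since $\cN(qv)\le C$, both $\cN(v)$ and $\cR(v)$ tend to $0$. Also $\|q(ihv_t-v)\|_{L^2}\to0$ by \eqref{eq:bern}.

Define a measure $\rho$ on $(0,\infty)$ by $\br Z_v\to\int Z\,d\rho$ for $Z\in C_c(0,\infty)$. The function $(Qz(xQ))^{1/2}$ is a weight, uniformly in $x$ and $h$. Hence Lemmas~\ref{lem:comm} and~\ref{lem:apriori} give $\br z_v\le C$. We also have $\br{r^\beta}_v\le C$. The convergence therefore extends to continuous $Z$ that are $O(1+r^{\beta-1})$. In particular, $\rho$ has mass $a_\infty$.

Pair \eqref{eq:F} with $QZ(r)v$, where $Z\in C_c^\infty(0,\infty)$, and integrate by parts. The terms containing $Z_r$, $c_\nu$ or $F$ carry a factor $hQ$ and tend to $0$. Replacing $A$ by $\Lambda^2$ costs $O(\cN(v)^2)$, since $xQZ$ is bounded. We get
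\[
\br Z_{hv'}\to\int(1-r^\beta)Z\,d\rho .
\]
By positivity, $\rho$ is carried by $(0,1]$.

Now take $Z\in C_c^\infty([0,\infty))$ constant near $0$ in \eqref{eq:mult}. Since $h^2x^{-3}=Q(hQ)^2r^{-3}$, the last term on the left is $2c_\nu Z(0)\Phi(v)+o(1)$. With \eqref{eq:c}, the limit is
\[
\int\big(2(1-r^\beta)Z_r-\beta r^{\beta-1}Z\big)d\rho+2cZ(0)=0 .
\]
On $(0,1)$ this forces $d\rho=c'(1-r^\beta)^{-1/2}dr$ for some constant $c'$. Then $(1-r^\beta)\rho$ is a continuous function on $(0,\infty)$, so its derivative has no atom, and $\rho(\{1\})=0$. Taking $Z(0)\neq0$ gives $c'=c$. Hence $a_\infty=cT_\beta/2$, that is, $\mathsf t(\{0\})=2L_\infty a_\infty$.
\end{proof}

\subsection{Extremal sequences}

\begin{lemma}\label{lem:extremal}
Every element of $\cV_\phi$ is the limit of $\cO_\phi[u]/\cE[u]$ along a sequence of packets with $h\to0$. Moreover $L_j\to L_\infty$.
\end{lemma}

\begin{proof}
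\emph{Rays.} Suppose first that $\gamma(t_0)$ is an interior point for some $t_0$. Let $f_0$ be a normalized coherent state at this point of phase space, compactly supported in the interior. Then $\|(h^2P-1)^kf_0\|\le C_kh^{k/2}$. Let $u(t_0)$ be the projection of $f_0$ on the spectral window of packets.

Since $\frac13<\frac12$, the difference $u(t_0)-f_0$ is $O(h^\infty)$ in every $D(P^k)$. By Taylor's formula, for any $s$ and $k$, the vector $(h\sqrt P)^su(t_0)$ is a polynomial in $h^2P$ applied to $f_0$, up to $O(h^k)$ in $D(P^k)$. Hence the sequence is bounded and $h^2E[\Theta_1Q^{1/2}\chi u](t_0)\to0$. Lemma~\ref{lem:frozen} gives $\mathsf m=0$. Interior propagation near $t_0$ and $\|u\|\to1$ give $\pi=\delta_\gamma$. Proposition~\ref{prop:limit} then yields the value attached to $\gamma$.

A ray without interior points lies in $N$ and has value $0$. So do the nearby rays through interior points.

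\smallskip
\emph{Surface waves.} Fix $j$ and $y_0\in M$, and define $\lambda$ by $h^{2+\beta}\lambda^2=\omega_j$. Let $\psi$ be a normalized coherent state on $M$ that concentrates at $y_0$ and satisfies $\|(\Lambda^2-\lambda^2)\psi\|\le C\lambda^{3/2}$. Put
\[
f_0=\chi(x)\,\lambda^{\kappa/2}\varphi_j(\lambda^\kappa x)\,\psi(y).
\]
We have $h^2e_j\lambda^{2\kappa}=1$, and $\varphi_j$ decays exponentially. So the normal form gives $f_0\in D(P)$ and
\[
\|(h^2P-1)f_0\|\le C(\lambda^{-1/2}+h)\le Ch^{1/2}.
\]
Let $u(0)$ be the projection of $f_0$ on the window. Then $u(0)-f_0$ and $h\sqrt P(u(0)-f_0)$ are $O(h^{1/6})$ in $L^2$.

By \eqref{eq:crude} the sequence $h^{1/2}u$ is bounded, and its measure $\pi$ is zero. Apply Lemma~\ref{lem:frozen} to it with $p=h^{-1/2}\zeta(\omega)$. Here $\zeta\in C_c^\infty(0,\infty)$ and $\phi_1$ take values in $[0,1]$ and equal $1$ near $\omega_j$ and $y_0$ respectively. The energy $h^2E[\phi_1\zeta(\omega)\chi u]$ tends to $2$ at $t=0$, hence
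\[
\|\phi_1\zeta(\omega)\chi u(t)\|^2\to1\quad\text{in }L^1_{\rm loc}(\R).
\]
So all the mass of $u$ stays at $\omega=\omega_j$, $y=y_0$. Since $h^{1/2}Q^{1/2}=\omega^{\sigma/2}$, and Lemma~\ref{lem:reg} bounds all moments in $\omega$, we get $\mathsf m=\omega_j^\sigma\delta_{y_0}$ and $a_i=0$ for $i\ne j$. The quotient tends to $L_j\int\phi(t,y_0)^2dt$.

\smallskip
\emph{The limit of $L_j$.} Take $\phi=\phi(t)$ with $\int\phi^2dt=1$, and normalize the last packets by $h^{2\nu+1}\cE[u]=1$. For each $j$, choose $h\le1/j$ so small that
\[
\|u\|,\qquad\|1_{\{\omega\ge2\omega_j\}}Q^{1/2}\phi\chi u\|_{L^2},\qquad\big|\cO_\phi[u]/\cE[u]-L_j\big|
\]
are all at most $1/j$. Since $\omega_j\to0$, every extracted subsequence of this diagonal sequence has $\pi=0$ and $a_i=0$ for finite $i$. By Proposition~\ref{prop:limit}, the quotients tend to $L_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

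\begin{lemma}\label{lem:uc}
If $Pe=\lambda^2e$ and $\cC e=0$ on $M$, then $e=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ode}, $e$ vanishes to infinite order at $x=0$. With $s=\log x$ and $e=x^{1/2}\tilde e$, the equation reads
\[
(\partial_s^2-B)\tilde e=x^2(W-\lambda^2)\tilde e,\qquad B=\nu^2+x^{2+\beta}A .
\]
Choose $\delta$ so that $\partial_sB\ge0$ for $x\le2\delta$. Let $v=x^{-\tau}\chi_1\tilde e$, where $\chi_1\in C_c^\infty([0,2\delta))$ equals $1$ on $[0,\delta]$. In $L^2(ds\,dv_G)$,
\[
\|((\partial_s+\tau)^2-B)v\|^2=\|(\partial_s^2+\tau^2-B)v\|^2+4\tau^2\|v_s\|^2+2\tau\br{(\partial_sB)v,v}.
\]
An integration by parts gives $\|xv\|\le\|xv_s\|\le\|v_s\|$. Since $x^2(W-\lambda^2)=O(x)$, we obtain $2\tau\|xv\|\le C\|xv\|+C\delta^{-\tau}$. Letting $\tau\to\infty$ shows that $e=0$ for $x<\delta$. Interior unique continuation on the connected manifold $X$ finishes the proof.
\end{proof}

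\paragraph{Decomposition into packets.}
Choose a real $\psi\in C_c^\infty(-1,1)$ with $\sum_{k\in\Z}\psi(\cdot-k)^2=1$, and put $\psi_k(\tau)=\psi(\tau\br\tau^{-1/2}-k)$. This function is supported in $|\tau-k|k||\le C\br k$, and its $l$-th derivative is $O(\br k^{-l})$. For a finite sum of eigenmodes $u$, let
\[
u^k=\psi_k(D_t)u,\qquad b_k=\cE[u^k]^{1/2}.
\]
For large $|k|$, either $u^k$ or its complex conjugate is a packet of scale $\br k^{-2}$. Let $\theta_k$ be the corresponding time weight.

Let $O$ be either $\cC$ or the linear map on Cauchy data, given by the four terms of $\cE$, for which $\|Ou(t)\|^2=\cE[u](t)$. In the second case we take $\phi=\phi(t)$. By the choice of $\theta$ and Lemma~\ref{lem:layer}(a), $\|\theta_kOu^k\|_{L^2}\le Cb_k$. For bounded $k$ this holds by finite dimensionality. We claim that, for every $l$,
\begin{equation}\label{eq:timecomm}
\|[\psi_k(D_t),\phi]Ou\|_{L^2}\le\frac C{\br k}\sum_{|i-k|\le2}b_i+C_l\sum_i\frac{b_i}{(\br i+\br k)^l}.
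\end{equation}
To see this, write $u=\sum_i\psi_i(D_t)u^i$.

Suppose $|i-k|\le2$. The kernel of the commutator is bounded by
\[
C_l\br k\big\langle\br k(t-t')\big\rangle^{-l}\,|t-t'|\,\big(\theta_i(t)+\theta_i(t')\big).
\]
By \eqref{eq:ratio} and Schur's test, the commutator maps $L^2(\theta_i^2dt)$ to $L^2$ with norm $O(\br k^{-1})$. Likewise $\psi_i(D_t)$ is uniformly bounded on $L^2(\theta_i^2dt)$.

Suppose $|i-k|>2$. The supports of $\psi_i$ and $\psi_k$ are then at distance at least $c(\br i+\br k)$. Taking Fourier transforms shows that $\psi_k(D_t)\phi\psi_i(D_t)\br t^2$ has norm $O((\br i+\br k)^{-\infty})$. Since $\br t^{-2}\le\br i^2\theta_i$, this completes the proof of \eqref{eq:timecomm}.

Because $\sum\psi_k^2=1$, \eqref{eq:timecomm} implies
\begin{equation}\label{eq:orth}
\Big|\,\|\phi Ou\|_{L^2}-\Big(\sum_k\|\phi Ou^k\|_{L^2}^2\Big)^{1/2}\Big|\le C_\phi\Big(\sum_k\br k^{-2}b_k^2\Big)^{1/2}.
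\end{equation}
Apply this to the energy, with $\phi$ supported in $(-\eps,\eps)$ and $\int\phi^2dt=1$. By Lemma~\ref{lem:energy}, the squared norms are $\cE[u]$ and $b_k^2$, up to factors $e^{\pm c_0\eps}$. On the right, the terms with large $|k|$ can be absorbed, and the others are $O(\cE[u])$. As $\eps$ is arbitrary, we conclude that
\begin{equation}\label{eq:LP}
\sum_kb_k^2\asymp\cE[u],\qquad\sum_kb_k^2=(1+o(1))\,\cE[u]\ \text{ uniformly on }\cY_\lambda\text{ as }\lambda\to\infty .
\end{equation}

\paragraph{Proof of (i).}
Take $O=\cC$ in \eqref{eq:orth} and use \eqref{eq:LP}. By density, the trace and the estimates \eqref{eq:timecomm}--\eqref{eq:LP} extend to $\cY$.

\paragraph{Proof of (ii).}
Normalize packets by $h^{2\nu+1}\cE[u]=1$. Since $L_\infty=\lim L_j$, the sum $\sum L_ja_j$ in \eqref{eq:limO} lies between $\mathsf m(M)\inf\cV_\phi$ and $\mathsf m(M)\sup\cV_\phi$. By Proposition~\ref{prop:limit}, every limit of $\cO_\phi/\cE$ along packets therefore lies in $[\inf\cV_\phi,\sup\cV_\phi]$. By \eqref{eq:orth} and \eqref{eq:LP}, the quotient on $\cY_\lambda$ lies within $o(1)$ of this interval. Lemma~\ref{lem:extremal} gives the reverse inequalities.

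\paragraph{Proof of (iii).}
If $0\in\cV_\phi$, the lower bound fails by (ii). Suppose $0\notin\cV_\phi$. If the limit \eqref{eq:limO} vanishes, then $\pi=0$ and $\mathsf m=0$, so the limit \eqref{eq:limE} vanishes too. Hence
\[
b_k\le C\|\phi\,\cC u^k\|_{L^2}\quad\text{for large }|k|.
\]
By \eqref{eq:orth} and \eqref{eq:LP}, the lower bound holds on some $\cY_\lambda$. Thus $u\mapsto\phi\,\cC u$ has closed range and finite-dimensional kernel, and it remains to show that the kernel is zero.

If $\phi\,\cC u=0$, then $\phi\,\cC u^k=-[\psi_k(D_t),\phi]\cC u$. Iterating \eqref{eq:timecomm} gives $b_k=O(|k|^{-\infty})$. So $\partial_tu$ belongs to $\cY$, and its trace vanishes on the open set $\{\phi\ne0\}$. The kernel is therefore stable under $\partial_t$. If it were nonzero, it would contain a solution $e^{i\lambda t}e$ with $e\ne0$ an eigenfunction. Since $\{\phi\ne0\}$ projects onto $M$, we would have $\cC e=0$ on $M$, contradicting Lemma~\ref{lem:uc}. \qed

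\section{Consequences and moving observations}\label{sec:cons}

\subsection{The full boundary}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
If $T>T_g$, apply Theorem~\ref{thm:main} with a function $0\le\phi(t)\le1$ that is positive exactly on $(0,T)$. If $T<T_g$, some ray has no contact near $[0,T]$, and we choose $\phi=1$ on $[0,T]$ vanishing at its contacts. For an open set that is not dense, we choose $\phi=1$ on the observed region and $\phi=0$ on a line $\R\times\{y_0\}$. In both cases $0\in\cV_\phi$.

In the separable model $p=|\eta|_G$ is conserved, and the time between consecutive contacts is
\[
2\int_0^{\min(1,\,p^{-2/\beta})}\frac{dx}{\sqrt{1-p^2x^\beta}} .
\]
This increases with $p\in[0,1]$ and equals $p^{-2/\beta}T_\beta$ for $p\ge1$. Its maximum is $T_\beta$.
\end{proof}

\begin{remark}\label{rem:printed}
The energy in \cite[Theorem 1]{dHKT} is
\[
\|u_0\|^2_{H_x^{\nu+1/2}L^2(M)}+\|u_1\|_*^2+\|\triangle_G^{1/2}u_0\|_*^2,
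\]
where $\|\cdot\|_*$ is the norm of $H_x^{\nu-1/2}L^2(M)$. In the separable model it is not equivalent to the observation, for any $\beta$ and $T$.

Indeed, let $e$ be a lowest eigenfunction subject to $\triangle_Ge=k^2e$, say $Pe=\lambda^2e$. By \eqref{eq:sub} and a test function of width $k^{-\kappa}$, we have $\lambda\asymp k^\kappa$ as $k\to\infty$. The solutions $\cos(\lambda t)e$ and $\sin(\lambda t)e$ have comparable observations. The above energy is at least $k^2\|e\|_*^2$ for the first and equals $\lambda^2\|e\|_*^2$ for the second, while $k/\lambda\to\infty$.

The threshold $\beta+2$ can be either too short or too long, since $T_1=4>3$ and $T_2=\pi<4$.
\end{remark}

\subsection{Controllability}

Let $\phi$ be supported in $[0,T]\times M$. A control $F\in L^2((0,T)\times M)$ acts by transposition: it changes a state in the dual space $\cY'$ by the functional $u\mapsto\iint F\phi\,\cC u\,dv_G\,dt$. This action is well defined by Theorem~\ref{thm:main}(i). By (iii) and the closed range theorem, every element of $\cY'$ is obtained if and only if $0\notin\cV_\phi$. This condition therefore characterizes exact controllability in $\cY'$.

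\subsection{One moving cap}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
By symmetry and uniqueness, each ray lies in a plane through the centre, and its arcs between contacts are congruent. Its contacts are thus
\begin{equation}\label{eq:orbit}
\big(t_0+k\ell,\ \cos(ka)\,y_1+\sin(ka)\,y_2\big),\qquad k\in\Z,
\end{equation}
with $y_1,y_2$ orthonormal and $0<\ell\le T_g$. Keeping only the multiples of a suitable integer, we may assume $\ell\in[T_g/2,T_g]$, $t_0\in[0,T_g]$ and $a\in[0,2\pi]$. Each line $\R\times\{y\}$ also contains such a sequence, with $a=0$.

It suffices to choose the caps so that $\Omega=\bigcup_i((i-1)T_0,iT_0)\times D_i$ meets every sequence \eqref{eq:orbit}. We then apply Theorem~\ref{thm:main} with $0\le\phi\le1$ and $\{\phi>0\}=\Omega$.

The parameters range over a compact manifold with corners of dimension $2n+2$. The points \eqref{eq:orbit} with time in $[0,JT_0]$ have $|k|\le CJ$, so they are $CJ$-Lipschitz in the parameters. Hence there are at most $(CJ/\eps)^{2n+2}$ model sequences such that, on this time range, every sequence is within $\eps/4$ in space and $(T_0-T_g)/4$ in time of one of them. Each model has a point in the central subinterval of length $T_g$ of every slot $[(i-1)T_0,iT_0]$.

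Cover $M$ by at most $C\eps^{-n}$ caps of radius $\eps/2$. In slot $i$, one of these caps contains such a point for a proportion at least $\eps^n/C$ of the models not yet caught. Let $D_i$ be the concentric open cap of radius $\eps$. It catches every sequence close to one of those models. After $J$ slots, the number of remaining models is at most
\[
(CJ/\eps)^{2n+2}\exp(-J\eps^n/C).
\]
This is less than $1$ for $J=\lceil C'\eps^{-n}\log(1/\eps)\rceil$ with $C'$ large.

Conversely, Corollary~\ref{cor:full} shows that the union of the caps must be dense in $M$. This forces $J\ge c\,\eps^{-n}$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:comm}}\label{app}

Let $\Pi_i=1_{[i,i+1)}(\Lambda)$ for $i\ge1$. Since $\Lambda$ is a scalar pseudodifferential operator of order one, all iterated commutators $\operatorname{ad}_\Lambda^lB$ have order $d$. On operators from the range of $\Pi_k$ to the range of $\Pi_i$, the map $\operatorname{ad}_\Lambda$ differs from multiplication by $i-k$ by at most $1$ in norm. Inverting it when $|i-k|\ge2$, we get
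\[
\|\Pi_iB\Pi_k\|\le C_l\,k^d\br{i-k}^{-l}\qquad\text{for all }l.
\]
For $\lambda\in[i,i+1)\cup[k,k+1)$, the assumptions on $p$ and $m$ give
\[
|p(\lambda)-p(k)|\le C\br{i-k}^{C_0+2}\,m(k)/k .
\]
Writing $[p,B]=[p-p(k),B]$, we deduce
\[
\|\Pi_i[p,B]\Pi_k\|\le C_l\,k^{d-1}m(k)\br{i-k}^{-l}.
\]
Schur's test proves the first inequality. The second follows from $pB=Bp+[p,B]$. \qed

\end{document}
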